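\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\Pol}{\mathcal P}
\newcommand{\E}{\mathcal E}

\title{\bf Exact convergence rates of dual upper bounds on Gaussian feedback capacity for positive rational and generic smooth noise spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Elia bound the feedback capacity $C$ of a stationary Gaussian channel from above by the value $C(h)$ of a convex program with $h+2$ variables. We determine the error of this bound for noise spectra bounded away from zero. For every non-flat rational spectrum, $C(h)-C$ is asymptotic to half the tail energy of one sequence built from the optimal filter. Its exact order is $h^{2\mu-2}\rho^{2h}$ with $0<\rho<1$, so no finite $h$ gives the capacity. The same tail formula holds on an open dense set of spectra of Sobolev smoothness $s>1/2$. There the error is $o(h^{-2s})$, although the worst error over a Sobolev ball has order $h^{-s}$. On this set we also find the exact asymptotic loss of the lower bound obtained by causal projection. For every non-flat rational spectrum that loss is exponentially small.
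\end{abstract}

\section{Introduction}

Let $Y_i=U_i+W_i$ be a channel with noiseless feedback and average input power $P>0$. The noise $W$ is stationary and Gaussian, with spectral density $S$.

\begin{assumption}\label{as}
Throughout, $S$ is even and $0<m\le S\le M<\infty$.
\end{assumption}

We write $z=e^{-i\theta}$ for the unit delay and $\int f$ for the mean of $f$ over the unit circle. All filters have real Fourier coefficients, and rates are in nats. Kim \cite[Theorem 3.2]{Kim} (see also \cite[eq.~(7)]{SXH}) proved that the feedback capacity is
\begin{equation}\label{kim}
C=\sup\Big\{\tfrac12\int\log T:\ F-1\in zH^2,\ T\ge|F|^2,\ \E(F,T):=\int S\,(T-2\Re F+1)\le P\Big\}.
\end{equation}
Here $Q=F-1$ is the feedback filter, or Youla parameter. The output spectrum is $ST$, and $S(T-|F|^2)$ is the spectrum of the part of the input that does not use feedback.

Li and Elia \cite{LE15} take $T=|F|^2$ and keep only $h+1$ of the causality constraints:
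\begin{equation}\label{Ch}
C(h)=\sup\Big\{\int\log|F|:\ F\in L^2,\ \int S|F-1|^2\le P,\ \int z^j(F-1)=0\ \ (0\le j\le h)\Big\}.
\end{equation}
Their main theorem states that, for non-flat rational $S$, this value equals that of a convex dual program in $h+2$ variables, whose solution gives an optimal filter $F_h$. The bounds $C(h)$ decrease to $C$. The causal part of $F_h$, rescaled to meet the power constraint, gives a lower bound $R(h)$. The theorem does not say how far either bound is from $C$.

We answer this question. Call $S$ \emph{regular} if it lies in a Sobolev space $\W^s$ with $s>1/2$ and the optimal output spectrum stays strictly above the water level (Section~\ref{sec:dual}). Our results are as follows.
\begin{enumerate}
\item If $S$ is non-flat and rational, or if $S$ is regular, then
\[
C(h)-C=\big(\tfrac12+o(1)\big)\sum_{j>h}\hat\gamma(j)^2
\]
for a function $\gamma$ determined by the capacity-achieving filter. In the rational case the error has exact order $h^{2\mu-2}\rho^{2h}$ and is never zero (Theorem~\ref{main}).
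\item For each $P$ and $s>1/2$, the regular spectra are open and dense among the positive spectra in $\W^s$. For them the error is $o(h^{-2s})$, and the exponent $2s$ is sharp. Over a ball of $\W^s$ with $S\ge m$, the worst error has order $h^{-s}$ (Theorem~\ref{smooth}).
\item For regular $S$, the loss $C-R(h)$ has the same order as $C(h)-C$, and we give its leading term. For every non-flat rational $S$ it decays exponentially (Theorem~\ref{lower}).
\end{enumerate}
All integrals are taken exactly. We do not analyze the frequency sampling used in \cite{LE15} to evaluate them.

\subsection{Related Work}

On the information-theoretic side, (\ref{kim}) is the stationary form of the block formula of Cover and Pombra \cite{CP}. Kim also gave optimality conditions and described the rational form of the optimum for ARMA noise, which Liu and Han \cite{LH} studied further. Derpich and {\O}stergaard \cite{DO} found a gap in Kim's reduction to $T=|F|^2$. The gap does not affect (\ref{kim}). Fay and Sabag \cite{FS} repaired the reduction for rational noise. Su, Xu and Han \cite{SXH} proved the reduced formula under the Paley--Wiener condition, together with results on attainment and uniqueness. Su and Han \cite{SH} showed that a Schalkwijk--Kailath scheme of order at most the ARMA order is optimal.

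On the control side, \cite{LE15} builds on Elia \cite{Elia}. Its journal version \cite{LE18} adds a convergence theorem for the lower bounds, stated without a rate. For rational noise, Gattami \cite{Gat} and Sabag, Kostina and Hassibi \cite{SKH} express $C$ by state-space convex programs. These programs do not apply to non-rational spectra and do not address the error of (\ref{Ch}). We know of no earlier rate for $C(h)$ or $R(h)$.

Lemmas~\ref{dual} and~\ref{rat} below adapt material from \cite{LE15,Kim,LH,SXH,SH}, and we prove them in the form we need. Lemma~\ref{reg} is in the spirit of classical work on the smoothness of best analytic approximations \cite{CJ,Sha,Kah}.

\section{Dual Characterization of Feedback Capacity}\label{sec:dual}

Write $f=\sum_j\hat f(j)z^j$, let $\|\cdot\|$ be the $L^2$ norm, and put
\[
\Pi_hf=\sum_{j>h}\hat f(j)z^j,\qquad \tau_h(f)=\|\Pi_hf\|,\qquad \Pi_+=\Pi_{-1},\qquad \Pi_-=I-\Pi_+ .
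\]
If $\phi\in H^\infty$ and $f\in L^2$, or if $\phi\in H^2$ and $f$ has summable coefficients, then
\begin{equation}\label{tail}
\Pi_h(\bar\phi f)=\Pi_h(\bar\phi\,\Pi_hf).
\end{equation}
The Wiener algebra $\A$ has norm $\sum|\hat f(j)|$. The space $\W^s$ has norm $\|f\|_s^2=\sum(1+|j|)^{2s}|\hat f(j)|^2$, and
\[
\|\Pi_0f\|_s^2\asymp\sum_{h\ge0}(1+h)^{2s-1}\tau_h(f)^2,
\]
where $\asymp$ means that the ratio lies between two positive constants. We always take $s>1/2$. Then $\W^s$ is a Banach algebra, compactly embedded in $\A$. Composition with a smooth function preserves bounded subsets of $\W^s$ whose ranges lie in a compact part of its domain.

\subsection{Strong duality}

Let $\Pol_h$ be the real polynomials of degree at most $h$, and let $\Pol_\infty=H^2$. The \emph{level-$h$ problem} is (\ref{kim}) with the causality condition replaced by $\int p\,(F-1)=0$ for all $p\in\Pol_h$. We put $C(\infty)=C$. For $a>0$ and $G\in\mathbb C$ let
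\begin{equation}\label{Phi}
\Phi(a,G)=\max_{t>0}\Big\{\log t-\frac{at^2}2+|G|t\Big\},\quad\text{attained at}\quad t(a,G)=\frac{|G|+\sqrt{|G|^2+4a}}{2a},
\end{equation}
and let
\[
D(\lambda,p)=\int\Phi(\lambda S,\lambda S+p)+\frac\lambda2\Big(P-\int S\Big)-\hat p(0).
\]
This is the dual objective of \cite{LE15}. Our $\lambda$ is twice theirs, and the coefficients of $p$ are their $\eta_0,\eta$.

\begin{lemma}\label{dual}
Let $0\le h\le\infty$.

a) The level-$h$ problem has a maximizer, and its value is $C(h)=\min\{D(\lambda,p):\lambda>0,\ p\in\Pol_h\}$. For $h<\infty$, some maximizer has $T=|F|^2$.

b) A feasible pair $(F,T)$ and a point $(\lambda,g)\in(0,\infty)\times\Pol_h$ are both optimal if and only if $\E(F,T)=P$ and
\begin{equation}\label{kkt}
GF=|G|\sqrt T=y-1\quad\text{a.e.},\qquad\text{where } a=\lambda S,\quad G=a+g,\quad y=aT .
\end{equation}

c) The optimal $T,\lambda,g$ are unique, and
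\begin{equation}\label{gform}
G=a(1-1/y)\bar F,\qquad g=a\bar Q-\bar F/T,\qquad \lambda P=1-\int\bar F/T .
\end{equation}
The multiplier $\lambda$ lies in a compact subset of $(0,\infty)$ that depends only on $P$ and $M$.
\end{lemma}

\begin{proof}
Let $V$ be the level-$h$ value and put $t=\sqrt T$. The feasible pairs $(F,t)$ form a closed convex subset of $L^2\times L^2$. It is bounded, since $\int S(t-1)^2\le P$. The functional $\int\log t$ is concave, and it is upper semicontinuous by Fatou's lemma applied to $t-\log t$. So $V$ is attained, by weak compactness.

For $T\ge|F|^2$, pointwise maximization gives
\begin{equation}\label{lag}
\tfrac12\int\log T-\frac\lambda2\big(\E(F,T)-P\big)+\Re\int g\,(F-1)\le D(\lambda,g).
\end{equation}
Equality holds exactly under (\ref{kkt}), and some pair in $L^2\times L^1$ attains it. In particular $V\le D$.

Let $V(x,f)$ be the value when $P$ is replaced by $P+x$ and the constraints by $\int p\,(F-1-f)=0$. This function is concave on $\mathbb R\times L^2$ and is never $+\infty$. The choice $F=1+f$, $T=|F|^2+P/(2\int S)$ bounds it below near the origin. It therefore has a supergradient there:
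\[
V(x,f)\le V+\lambda x/2-\int gf .
\]
Adding to $f$ an annihilator of $\Pol_h$ does not change $V(x,f)$, so $g\in\Pol_h$. Taking $f=F-1$ and $x=\E(F,T)-P$ shows that the left side of (\ref{lag}) never exceeds $V$. Letting $T\to\infty$ forces $\lambda>0$, and then $D(\lambda,g)\le V$. This proves $V=\min D$ and b).

Let $h<\infty$. Write an optimal $F$ pointwise as $(F^++F^-)/2$ with $|F^\pm|^2=T$. By Lyapunov's convexity theorem we can choose one of $F^\pm$ at each $\theta\in[0,\pi]$ without changing the integrals of $S\Re F$ and of $\Re z^jF$, $0\le j\le h$. Extend the choice by conjugate symmetry. This gives a maximizer with $T=|F|^2$, so $V=C(h)$. (Since (\ref{lag}) needs no symmetry, allowing non-symmetric filters as in \cite{LE15} gives the same value.)

By (\ref{kkt}), at almost every point either $y=1$ and $G=0$, or $y>1$ and $T=|F|^2$. This gives the first two identities in (\ref{gform}), and also $a(T-|F|^2)=1-|F|^2/T$. From $\int gQ=0$ we get $\int a|Q|^2=\int(|F|^2-\bar F)/T$. Adding the last two relations gives the formula for $\lambda P$. So any one maximizer determines $(\lambda,g)$, and $T$ is unique by strict concavity. Finally, $y\ge1$ gives $1\le\lambda(\sqrt P+\sqrt M)^2$ and $\lambda P\le1+\sqrt{\lambda M}$.
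\end{proof}

From now on $F,Q,T,\lambda,a,g,G,y$ refer to level $\infty$. A subscript $h$ marks an optimum at a finite level, chosen with $T_h=|F_h|^2$. The function $y$ is the output spectrum divided by the water level $1/\lambda$. A spectrum $S\in\W^s$ is \emph{regular} (at power $P$) if $\operatorname{ess\,inf}y>1$.

\subsection{Structure of the optimal filter}

\begin{lemma}\label{reg}
If $S\in\W^s$, then $F\in H^\infty$ and $y,g\in\W^s$, with norms bounded in terms of $s,P,m,\|S\|_s$. If $S$ is regular, then $T=|F|^2$, and $F$ and $G$ belong to $\W^s$ and have no zero on the circle.
\end{lemma}

\begin{proof}
By (\ref{kkt}), $y-1=a\bar F+\overline{gF}$ with $gF\in H^1$. Since $y$ is real,
\[
y=\hat y(0)+2\Re\Pi_0(a\bar F).
\]
By M.~Riesz's theorem, $F\in L^r$ implies $y\in L^r$ for $2\le r<\infty$. This in turn implies $F\in L^{2r}$, because $|F|^2\le y/a$. So $F$ lies in every $L^r$ with $r<\infty$. By (\ref{tail}) and H\"older's inequality,
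\[
\tau_h(y)\le\|\bar F\,\Pi_ha\|\le\|F\|_{L^r}\|a\|_\A^{2/r}\tau_h(a)^{1-2/r}=O(h^{-s(1-2/r)}).
\]
Choose $r$ with $s(1-2/r)>1/2$. Cauchy--Schwarz on dyadic blocks gives $y\in\A$, so $F$ is bounded.

Now $\tau_h(y)\le\|F\|_\infty\tau_h(a)$, so $y\in\W^s$. By (\ref{gform}) and (\ref{tail}),
\[
\tau_h(g)\le\|F\|_\infty\tau_h(a-a/y)+\tau_h(a),
\]
so $g\in\W^s$. Each bound depends only on the stated quantities. In the regular case, use $|G|=(y-1)/\sqrt T>0$ and $F=(y-1)/G$.
\end{proof}

Zeros and poles are counted with multiplicity. The \emph{order} $n$ of a rational spectrum is its number of poles in the open unit disc. For a reduced ARMA model it is the larger of the two model orders.

\begin{lemma}\label{rat}
Let $S$ be rational of order $n\ge1$. Then $y>1$ a.e., $T=|F|^2$, and $y,F,g$ are rational. The function $F$ has no zero or pole on the circle. If $F$ has $d$ zeros in the disc and $y-1$ has $2q$ zeros on the circle, then $1\le d\le n-q$.
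\end{lemma}

\begin{proof}
Let $E$ be the monic polynomial whose zeros are the poles of $S$ in the disc. Then $EG\in H^2$. If $G$ were zero, $a=-g$ would be a real $H^2$ function, hence constant. So $G\ne0$ a.e., which gives $y>1$ and $T=|F|^2$ a.e.

Next, $E(y-1)=(EG)F\in H^1$. The real function $|E|^2(y-1)$ thus has no frequency below $-n$, so it is a trigonometric polynomial. Hence $y$ is rational, and the inner factor of $E(y-1)$ is a finite Blaschke product. The inner factor of $F$ divides it. The outer factor of $F$ has the positive rational squared modulus $y/a$. So $F$ is rational, with no zero or pole on the circle, and $g$ is rational by (\ref{gform}).

Since $y-1$ is invariant under $z\mapsto1/z$, it has $q$ more poles than zeros in the disc. So $(EG)F$ has $n-q$ zeros there, and $d\le n-q$. Jensen's formula, with $F(0)=1$ and $C>0$, gives $d\ge1$.
\end{proof}

For rational $f$ put $f^\sharp(z)=f(1/z)$, which equals $\bar f$ on the circle. Whenever $T=|F|^2$, (\ref{gform}) gives
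\begin{equation}\label{U}
a\bar Q=g+1/F,\qquad X:=a|Q|^2=(g+1/F)\,Q=gQ+1-1/F .
\end{equation}
In the setting of Lemma~\ref{rat}, $X=X^\sharp$, and the poles of $X$ in the closed disc are the $d$ zeros of $F$. Hence
\begin{equation}\label{degX}
\deg X=2d,\qquad X(0)=X(\infty)=0,\qquad X\text{ has at most $d$ zeros in the open disc.}
\end{equation}
The next lemma is the reason no finite level is exact.

\begin{lemma}\label{nopoly}
If $S$ is rational of order $n\ge1$, then $g$ is not a polynomial.
\end{lemma}

\begin{proof}
Suppose it is. By (\ref{U}), every finite zero of $F$ is a pole of $X$ of the same order. Let $e$ be the number of finite zeros of $F$ outside the disc. Since $X=X^\sharp$, each is the reciprocal of an interior zero of the same order. So the product of all finite zeros of $F$ has modulus at most $1$.

If $F(\infty)=1=F(0)$, this product would equal the product of the poles of $F$, which has modulus greater than $1$. Therefore $Q(\infty)\ne0$, the value $\infty$ being allowed.

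Consider $\Lambda=1+gF=XF/Q$. It vanishes at $\infty$ and takes the value $1$ at least $d+e$ times, so $\deg\Lambda\ge d+e$. Each pole of $\Lambda$ is a finite pole of $F$. At such a point $F/Q=1$, so $X$ has a pole of the same order as $\Lambda$. Of the $d$ exterior poles of $X$, $e$ are zeros of $F$. Thus $\deg\Lambda\le d-e$, and $e=0$.

Now let $\omega$ be a pole of $a$ in the disc, of order $j$. The function $aQ^\sharp=g+1/F$ is finite at $0$ and $Q^\sharp(0)\ne0$, so $\omega\ne0$. The same function is finite at $1/\omega$, because $e=0$. Hence $Q$ vanishes at $\omega$ to order at least $j$. Then $F(\omega)=1$, and by (\ref{U}) $X$ also vanishes there to order at least $j$. Counting the origin, $X$ has at least $n+1$ zeros in the disc. By (\ref{degX}), $d\ge n+1$, which contradicts Lemma~\ref{rat}.
\end{proof}

\section{Upper Bounds on Capacity}

\subsection{Exact asymptotics}

In this subsection $S$ is either rational of order $n\ge1$ (the \emph{rational case}) or regular. Let $k$ be the outer function with $k(0)>0$ and the modulus below, and define $\gamma\in H^2$ by
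\begin{equation}\label{gamma}
|k|^2=a\,(1-y^{-2}),\qquad \Pi_+(\bar k\gamma)=g .
\end{equation}
Put
\[
x_h=\Pi_h\gamma,\qquad \sigma_h^2=\|x_h\|^2=\sum_{j>h}\hat\gamma(j)^2 .
\]

We check that $\gamma$ is well defined. The operator $f\mapsto\Pi_+(\bar kf)$ is injective on $H^2$, since $kH^2$ is dense. It commutes with the backward shift $B$. In the regular case $k,1/k\in\W^s\cap H^\infty$, so $\gamma=\Pi_+(g/\bar k)$. In the rational case $k$ is rational, and $\mathcal K=\operatorname{span}\{B^jg:j\ge0\}$ is finite dimensional. The operator maps $\mathcal K$ injectively into itself, hence onto itself, so $\gamma\in\mathcal K$.

By (\ref{tail}) in the regular case, and by equivalence of norms on $\mathcal K$ in the rational case,
\begin{equation}\label{size}
\sigma_h\asymp\tau_h(g),\qquad\|x_h\|_\A\to0,\qquad\text{and in the rational case }\ \|x_h\|_\A=O(\sigma_h).
\end{equation}

\begin{theorem}[main result]\label{main}
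Let $S$ satisfy Assumption~\ref{as} and be either non-flat and rational, or regular.

a) As $h\to\infty$,
\[
C(h)-C=\big(\tfrac12+o(1)\big)\,\sigma_h^2 .
\]

b) In the rational case $g$ has a finite pole. Let $1/\rho$ be the least modulus of such a pole, and let $\mu$ be the largest order of a pole of that modulus. Then $0<\rho<1$ and
\[
C(h)-C\asymp h^{2\mu-2}\rho^{2h}.
\]
In particular $C(h)>C$ for every finite $h$.

c) In the rational case every finite pole of $g$ is a pole of $S$ or a zero of $1+Q$ outside the disc. For moving-average noise, $\rho$ is the largest modulus of a stable pole of the optimal controller $-Q/(1+Q)$, in the usual variable $1/z$.
\end{theorem}

The proof rests on an exact identity. For $y\ge1$ and $\zeta\in\mathbb C$ let
\[
\Psi(y,\zeta)=\tfrac12y|\zeta|^2+\Re\zeta-\log|1+\zeta| .
\]
The inequality $\log u\le u-1$ and Taylor's formula give
\begin{align}
\Psi(y,\zeta)&\ge\tfrac12(y-1)|\zeta|^2+\tfrac12\big(|1+\zeta|-1\big)^2,\label{psi1}\\
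\Psi(y,\zeta)&=\tfrac12\big(y|\zeta|^2+\Re\zeta^2\big)+O(|\zeta|^3)\qquad(|\zeta|\le\tfrac12).\label{psi2}
\end{align}

\begin{lemma}\label{ident}
Suppose $T=|F|^2$. If $F'=F(1+\zeta)\in L^2$ and $\int S|F'-1|^2=P$, then
\[
\int\log|F'|-C=-\int g\,(F'-F)-\int\Psi(y,\zeta).
\]
The same holds with $F_h,g_h,y_h,C(h)$ in place of $F,g,y,C$.
\end{lemma}

\begin{proof}
The two filters have equal power, so $\Re\int a\bar QF\zeta+\frac12\int y|\zeta|^2=0$. Substitute $a\bar Q=g+1/F$, and subtract the result from $\int\log|1+\zeta|$.
\end{proof}

We also use that $x_h$ has only frequencies above $h$. For fixed $f\in L^2$, continuous $b$ and $\phi\in\A$,
\begin{equation}\label{osc}
\begin{gathered}
\int fx_h=o(\sigma_h),\qquad \int bx_h^2=o(\sigma_h^2),\\
\|(I-\Pi_0)(\phi x_h)\|=o(\sigma_h),\qquad\|(I-\Pi_0)(\phi x_h)\|_\A=o(\|x_h\|_\A).
\end{gathered}
\end{equation}
For the second estimate, approximate $b$ uniformly by trigonometric polynomials. In the others, only the coefficients of $f$ or $\phi$ below $-h$ contribute.

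\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: a polynomial close to $g$.} In the rational case let $N$ be the monic polynomial, of degree $q$, whose zeros are those of $k$ on the circle. In the regular case let $N=1$ and $q=0$. Since $\bar N/N=\pm z^{-q}$, both $\kappa=\bar k/N$ and $1/\kappa$ lie in $\A$. Define
\[
\delta_h=N\,\Pi_+(\kappa x_h)=\bar k\,\xi_h,\qquad\text{where}\quad \xi_h=x_h-\kappa^{-1}\Pi_-(\kappa x_h).
\]
Then $\delta_h\in H^2$, and $\delta_h-\bar kx_h$ has only frequencies below $q$. For $h\ge q$, (\ref{tail}) and (\ref{gamma}) give $\Pi_h\delta_h=\Pi_hg$, so $g-\delta_h\in\Pol_h$. By (\ref{osc}),
\[
\|\xi_h-x_h\|=o(\sigma_h),\qquad\|\xi_h\|_\infty=O(\|x_h\|_\A).
\]

\emph{Step 2: the upper estimate.} Write $F_h=F(1+\zeta)$ and put $v=-F\delta_h$. Since $F_h-F$ annihilates $\Pol_h$, Lemma~\ref{ident} gives
\begin{equation}\label{gap}
C(h)-C=\int\big[\Re(v\zeta)-\Psi(y,\zeta)\big],\qquad |v|^2=(y-1/y)|\xi_h|^2 .
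\end{equation}
By (\ref{psi1}), the integrand is at most $|v|^2/(2(y-1))\le|\xi_h|^2$ a.e.

Fix $\epsilon>0$. Where $y\ge1+\epsilon$, the integrand is negative unless $|\zeta|\le2|v|/\epsilon$. Since $\|v\|_\infty\to0$, (\ref{psi2}) bounds it there by $\beta+O_\epsilon(|v|^3)$ for large $h$, where
\[
\beta=\max_{\zeta\in\mathbb C}\Big\{\Re(v\zeta)-\frac{y|\zeta|^2+\Re\zeta^2}2\Big\}
=\frac{y|v|^2-\Re v^2}{2(y^2-1)}=\frac{|\xi_h|^2}2-\Re(b\,\xi_h^2),\qquad b=\frac{F^2\bar k^2}{2(y^2-1)} .
\]
We have $\beta\ge0$ and $|b|=1/(2y)$. The function $b$ is continuous: in the rational case this is because it is rational and bounded. So (\ref{osc}) yields
\[
C(h)-C\le\tfrac12\sigma_h^2+o(\sigma_h^2)+\int_{\{y<1+\epsilon\}}|\xi_h|^2 .
\]
In the regular case the last set is empty for small $\epsilon$. In the rational case its measure tends to $0$ with $\epsilon$, and $\|\xi_h\|_\infty=O(\sigma_h)$. Hence $C(h)-C\le(\frac12+o(1))\sigma_h^2$.

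\emph{Step 3: the lower estimate.} Fix $\ell\in\A\cap H^2$ and define
\begin{equation}\label{test}
u_h=-\bar\ell\,\bar x_h,\qquad c_h=\frac{F\ell\,x_h}{y\bar F},\qquad F'=1+\alpha_h\,(Q+u_h+\Pi_0c_h),
\end{equation}
where $\alpha_h>0$ makes the power equal to $P$. The frequencies of $u_h$ lie below $-h$, so $F'$ is feasible in (\ref{Ch}). By (\ref{osc}), $\alpha_h=1+o(\sigma_h)$. With $\zeta_1=u_h/F$, it follows that $F'=F(1+\zeta)$, where
\[
\|\zeta-(\zeta_1-\bar\zeta_1/y)\|=o(\sigma_h),\qquad\|\zeta\|_\infty\to0 .
\]

We evaluate the two terms in Lemma~\ref{ident}. Only $u_h$ contributes to the linear term, and $k\ell x_h$ has only frequencies above $h$. So by (\ref{gamma}),
\[
-\int g\,(F'-F)=\alpha_h\int\gamma\,\overline{k\ell x_h}=\int\Re(k\ell)\,|x_h|^2+o(\sigma_h^2).
\]
By (\ref{psi2}) and (\ref{osc}),
\[
\int\Psi(y,\zeta)=\tfrac12\int\big[(y-1/y)|\zeta_1|^2+(y^{-2}-1)\Re\zeta_1^2\big]+o(\sigma_h^2)
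=\tfrac12\int|k\ell|^2|x_h|^2+o(\sigma_h^2).
\]
Therefore
\begin{equation}\label{low}
C(h)-C\ge\int\log|F'|-C=\tfrac12\sigma_h^2-\tfrac12\int|1-k\ell|^2|x_h|^2+o(\sigma_h^2).
\end{equation}
In the regular case take $\ell=1/k$. In the rational case $\|x_h\|_\infty=O(\sigma_h)$. Since $k$ is outer, Beurling's theorem gives polynomials $\ell$ with $\|1-k\ell\|$ arbitrarily small. This proves a).

\emph{Step 4: rational spectra.} By Lemma~\ref{nopoly}, $g$ has a finite pole, and all its poles lie outside the closed disc. By partial fractions, the nonzero eigenvalues of $B$ on $\mathcal K$ are the reciprocals of the finite poles. Each has one Jordan block, whose size is the order of the pole. Since $g$ is a cyclic vector,
\[
\tau_h(g)=\|B^{h+1}g\|\asymp h^{\mu-1}\rho^h .
\]
Together with (\ref{size}), part a) and the monotonicity of $C(h)$, this proves b).

For c), use $g=aQ^\sharp-1/F$, where $Q^\sharp$ is analytic outside the disc. For moving-average noise $a$ has no finite exterior pole. The finite poles of $g$ are then exactly the finite exterior zeros of $F$.
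\end{proof}

\subsection{Smooth spectra}

\begin{theorem}\label{smooth}
Fix $s>1/2$ and $P>0$.

a) For $0<m<L$, as $h\to\infty$,
\[
\sup\{C(h)-C:\ S\ge m,\ \|S\|_s\le L\}\asymp h^{-s}.
\]

b) The regular spectra are open and dense among the positive spectra in $\W^s$. Each of them satisfies $\sum_hh^{2s-1}(C(h)-C)<\infty$, and hence $C(h)-C=o(h^{-2s})$.

c) Suppose $S\in\W^s$ is regular and $Q$ has no zero on the circle. Then, for every $s'>s$,
\[
\sum_hh^{2s'-1}\big(C(h)-C\big)<\infty\iff S\in\W^{s'} .
\]
These spectra form an open subset of $\W^s$ that contains all positive rational spectra of order one.
\end{theorem}

\begin{proof}
a) As a function of $|G|$, $\Phi$ has derivative $t(a,G)>0$ and second derivative at most $1/a$. Therefore
\begin{equation}\label{crude}
0\le C(h)-C\le D(\lambda,g-\Pi_hg)-D(\lambda,g)\le\|\sqrt T\|\,\tau_h(g)+\frac{\tau_h(g)^2}{2\lambda m}.
\end{equation}
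By Lemma~\ref{reg}, this is $O(h^{-s})$ uniformly on the class.

For the reverse bound, scale $S$ and $P$ by a common factor so that $m<1<L$. Put $w=z^{h+1}$, $S=1+\epsilon\Re w$ and $r=(1+P)^{-1/2}$. The error terms below do not depend on $h$. Take the level-$\infty$ dual point
\[
\lambda'=r^2,\qquad p=-r^2+r^2\epsilon\Big(r+\frac{r^2-1}2\,w\Big),\qquad\text{for which}\quad\lambda'S+p=\frac{r^2\epsilon\,(1+rw)^2}{2w}.
\]
Since $\Phi(a,G)=-\frac12\log a-\frac12+|G|/\sqrt a+O(|G|^2)$, we get
\[
C\le D(\lambda',p)=-\log r+\epsilon r\,\frac{1-r^2}2+O(\epsilon^2).
\]

Next let $F^\circ$ equal $1/r$ where $|\arg w|<\pi(1+r)/2$, and $-1/r$ elsewhere. It has mean $1$, and its frequencies are multiples of $h+1$. Its power is $P-2\epsilon J$, where $J=\frac2{\pi r}\cos\frac{\pi r}2$. Scaling $F^\circ-1$ by a factor $1+\epsilon J/P+O(\epsilon^2)$ gives a filter of power $P$ that is feasible in (\ref{Ch}). Since $\int(F^\circ-1)/F^\circ=1-r^2=Pr^2$,
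\[
C(h)\ge-\log r+\epsilon r\,\frac2\pi\cos\frac{\pi r}2+O(\epsilon^2).
\]
With $u=1-r\in(0,1)$,
\[
\frac2\pi\cos\frac{\pi r}2\ge u-\frac{\pi^2u^3}{24}>u-\frac{u^2}2=\frac{1-r^2}2 .
\]
So $C(h)-C$ is at least a constant times $\epsilon$ when $\epsilon$ is small. Taking $\epsilon$ to be a small multiple of $(h+1)^{-s}$ keeps $S$ in the class.

b) The series converges by Theorem~\ref{main}, (\ref{size}) and Lemma~\ref{reg}. The bound $o(h^{-2s})$ follows because $C(h)$ is monotone.

For density it suffices to approximate a non-flat positive trigonometric polynomial $S$. For small $\epsilon>0$ put
\[
S'=\frac{S\,|1+\epsilon Q|^2}{(1-\epsilon)^2},\qquad F'=\frac F{1+\epsilon Q},\qquad\lambda'=(1-\epsilon)\lambda,\qquad g'=(1+\epsilon Q)\,g .
\]
Then $Q'=F'-1=(1-\epsilon)Q/(1+\epsilon Q)$ lies in $zH^2$, and $S'|Q'|^2=S|Q|^2$. By (\ref{U}),
\[
g'=\lambda'S'\bar Q'-1/F',\qquad y':=\lambda'S'|F'|^2=\frac y{1-\epsilon}.
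\]
Thus $(\lambda'S'+g')F'=y'-1>0$, which gives (\ref{kkt}) with $T'=|F'|^2$. So $F'$ is optimal for $S'$ at power $P$, and $S'$ is regular. Since $Q$ is rational, $S'\to S$ in $\W^s$ as $\epsilon\to0$.

For openness, let $S^{(j)}\to S$ in $\W^s$, with $S$ regular. By Lemma~\ref{reg}, every subsequence has a further subsequence along which $\lambda^{(j)},y^{(j)},g^{(j)}$ converge uniformly and $F^{(j)}$ converges weakly. Feasibility, the power equality and (\ref{kkt}) pass to the limit. By uniqueness, $y^{(j)}\to y$ and $G^{(j)}\to G$ uniformly. So $S^{(j)}$ is regular for large $j$, and $F^{(j)}=(y^{(j)}-1)/G^{(j)}\to F$ uniformly.

c) One implication is b) with $s'$ in place of $s$. Conversely, if the series converges, then $g\in\W^{s'}$ by Theorem~\ref{main} and (\ref{size}). The function $F$ is continuous on the closed disc and has no zero on the circle. So it has finitely many zeros, and $\Pi_-X=-\Pi_-(1/F)$ is rational. Since $X$ is real, it is rational and smooth on the circle.

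By (\ref{U}), $F$ solves
\[
\frac X{F-1}-\frac1F=g .
\]
The derivative of the left side with respect to $F$ is $F^{-2}-X/Q^2$. It is nonzero, because $|X/Q^2|=a>|F|^{-2}$. By the implicit function theorem and continuity, $F$ is locally a smooth function of $(\theta,g)$. Hence $F\in\W^{s'}$, and $a=X/|Q|^2\in\W^{s'}$.

Openness follows from the uniform convergence $F^{(j)}\to F$ in b). If $n=1$, Lemma~\ref{rat} gives $q=0$ and $d=1$. Then $S$ is regular, and by (\ref{degX}) $X$ vanishes only at $0$ and $\infty$.
\end{proof}

Inequality (\ref{crude}) uses only Assumption~\ref{as}. So $C(h)\to C$ for every spectrum satisfying that assumption.

\section{Lower Bounds on Capacity}

Following \cite{LE15}, we turn $F_h$ into a strictly causal filter by projecting and rescaling:
\[
Q_h^c=\Big(P\Big/\!\int S|\Pi_0F_h|^2\Big)^{1/2}\,\Pi_0F_h,\qquad R(h)=\int\log|1+Q_h^c| .
\]
This is their construction without sampling or truncation. The filter is feasible in (\ref{kim}), so $R(h)\le C$. In both cases below $\Pi_0F_h\to Q\ne0$, so it is defined for large $h$.

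\begin{theorem}\label{lower}
a) If $S$ is regular, then $\|F_h-F\|=O(\sigma_h)$ and
\[
C-R(h)=\frac12\int\frac{|\Pi_h\gamma|^2}{y^2-1}+o(\sigma_h^2).
\]
In particular $C-R(h)\asymp C(h)-C$ for large $h$.

b) Let $S$ be rational of order $n\ge1$, and let $q\le n-1$ be as in Lemma~\ref{rat}. Then $\|F_h-F\|^2$ and $C-R(h)$ are both $O(\sigma_h^{2/(2q+1)})$. In particular they decay exponentially.
\end{theorem}

\begin{proof}
\emph{Step 1: convergence of $F_h$.} Write $F_h=F(1+\zeta)$. The left side of (\ref{gap}) is nonnegative, so (\ref{psi1}) gives
\[
\int\Psi(y,\zeta)\le\int|v\zeta|\le2\|\xi_h\|\Big(\int\Psi(y,\zeta)\Big)^{1/2}.
\]
Hence $\int\Psi(y,\zeta)=O(\sigma_h^2)$. In the regular case this gives $\|\zeta\|=O(\sigma_h)$.

In the rational case with $q\ge1$, the set $\{y<1+\epsilon\}$ has measure $O(\epsilon^{1/(2q)})$. On this set use $|\zeta|\le2+\big||1+\zeta|-1\big|$. By (\ref{psi1}), for $0<\epsilon\le1$,
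\[
\|\zeta\|^2=O\big(\sigma_h^2/\epsilon+\epsilon^{1/(2q)}\big).
\]
The choice $\epsilon=\sigma_h^{4q/(2q+1)}$ gives the stated bound on $\|F_h-F\|^2$.

\emph{Step 2: proof of b).} We have $Q_h^c=Q+w$ with $w\in zH^2$ and $\|w\|=O(\|F_h-F\|)$. Fix $r<1$ such that the $d$ interior zeros of $F$ lie in $|z|<r$. On $|z|=r$ we have $|w|=O(\|w\|)$. By Rouch\'e's theorem, $F+w$ has exactly $d$ zeros $\omega_1,\dots,\omega_d$ in $|z|<r$ for large $h$.

Apply Jensen's inequality on the unit circle, and Jensen's formula to both $F+w$ and $F$ on $|z|=r$. This gives
\[
R(h)\ge\sum_{j=1}^d\log\frac1{|\omega_j|}=C+\int\log\Big|1+\frac wF(rz)\Big|=C+\Re\int\frac wF+O(\|w\|^2).
\]
In the last step we moved the contour back to the unit circle. By (\ref{U}), $\int gw=0$ and equality of powers,
\[
\Re\int w/F=\Re\int a\bar Qw=-\tfrac12\int a|w|^2 .
\]
So $C-R(h)=O(\|w\|^2)$, which proves b).

\emph{Step 3: uniform convergence in the regular case.} By Lemma~\ref{dual}, $|F_h|^2\ge1/(\lambda_hM)$ is bounded below. So (\ref{gform}) and Step 1 give $\lambda_h-\lambda=O(\sigma_h)$ and $\|g_h-g\|=O(\sigma_h)$. Since $g_h\in\Pol_h$ and $g,\gamma\in\W^s$,
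\[
\|g_h-g\|_s\le(1+h)^s\|g_h-g\|+\|\Pi_hg\|_s\to0 .
\]
Thus $G_h\to G$ in $\W^s$, and $G$ has no zero on the circle. It follows that $F_h=t(a_h,G_h)\bar G_h/|G_h|$ is bounded in $\W^s$ for large $h$. By compactness, $F_h\to F$ in $\A$, and $y_h\to y$ uniformly.

\emph{Step 4: proof of a).} Let $F'$ be the filter (\ref{test}) with $\ell=1/k$. By (\ref{low}) and Theorem~\ref{main}, $C(h)-\int\log|F'|=o(\sigma_h^2)$. Apply Lemma~\ref{ident} at level $h$, where the linear term vanishes. With (\ref{psi1}) and Step 3, it gives $\|F'-F_h\|=o(\sigma_h)$.

Hence $\|\Pi_0F_h-Q-c_h\|=o(\sigma_h)$, and by (\ref{osc}) the rescaling factor is $1+o(\sigma_h)$. So $1+Q_h^c=F(1+\zeta')$ with $\|\zeta'-c_h/F\|=o(\sigma_h)$. Step 3 gives $\|\zeta'\|_\infty\to0$.

Now apply Lemma~\ref{ident} at level $\infty$, where the linear term again vanishes. By (\ref{psi2}) and (\ref{osc}),
\[
C-R(h)=\int\Psi(y,\zeta')=\tfrac12\int y\,|c_h/F|^2+o(\sigma_h^2).
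\]
Finally, $y|c_h/F|^2=|x_h|^2/(y|kF|^2)=|x_h|^2/(y^2-1)$.
\end{proof}

\section{Examples}

\begin{example}
Let $S=|1+\alpha z|^2$ with $0<|\alpha|<1$. Then $n=d=1$ and $S$ is regular. Let $\omega$ be the interior zero of $F$, so that $|\omega|=e^{-C}$. By (\ref{degX}), $X$ is a multiple of $|1-\omega z|^{-2}$. By (\ref{U}), the only zero of $Q$ in the disc is a simple one at the origin. Hence $Q$ is a multiple of $z/((1-\omega z)(1+\alpha z))$, as in Kim's first-order solution. The second zero of $F$ is therefore $-1/(\alpha\omega^2)$, and
\[
C(h)-C\asymp C-R(h)\asymp\big(|\alpha|\,e^{-2C}\big)^{2h}.
\]
\end{example}

\begin{example}
The second example of \cite{LE15} has $S=|1+0.1z+0.5z^2|^2$ and $P=10$. The optimal filter reported there is
\[
F\approx\frac{(1+0.01755z+0.03498z^2)(1+0.4115z+3.783z^2)}{(1+0.1088z+0.2644z^2)(1+0.1z+0.5z^2)} .
\]
It has $d=n=2$, which implies regularity by Lemma~\ref{rat}. From these rounded coefficients we find $\lambda\approx0.0814$, $\rho\approx0.187$, $\mu=1$ and
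\[
\hat\gamma(j)\approx-1.106\,\rho^{\,j-1}\sin\big(0.0524+1.6177(j-1)\big),\qquad j\ge2 .
\]
The table compares the leading term in Theorem~\ref{main} with the errors of the upper bounds tabulated in \cite{LE15}. Entries are in bits, and $C$ is taken from their bounds at $h=6$.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$h$ & reported upper bound minus $C$ & $\sigma_h^2/(2\ln2)$\\ \hline
1 & $3.43\times10^{-2}$ & $3.06\times10^{-2}$\\
2 & $6.04\times10^{-5}$ & $5.94\times10^{-5}$\\
3 & $3.63\times10^{-5}$ & $3.65\times10^{-5}$\\
4 & $1.19\times10^{-7}$ & $1.17\times10^{-7}$\\
5 & $4.3\times10^{-8}$ & $4.27\times10^{-8}$\\ \hline
\end{tabular}
\end{center}
The error drops mainly at even $h$. The reason is that the poles of $g$ are nearly imaginary, so the odd coefficients of $\gamma$ are small in this range.

Theorem~\ref{lower} predicts a loss $C-R(h)$ of about three times these values. The lower bounds in \cite{LE15} give ratios between $1.3$ and $3.9$ for $2\le h\le5$, so they match the predicted order but not the constant. They come from a sampled, truncated and possibly order-reduced filter, which Theorem~\ref{lower} does not cover. No proof above depends on these numbers.
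\end{example}

\section{Conclusion}

The error of the Li--Elia upper bound is asymptotically half the tail energy of $\gamma$. This holds for every positive non-flat rational spectrum, and for an open dense set of positive spectra in each $\W^s$ with $s>1/2$. For such rational noise the bound converges geometrically and never reaches the capacity. For smooth noise the generic exponent is twice the worst-case exponent.

Two questions remain open. For an individual non-rational spectrum in $\W^s$ that is not regular, we have an $O(h^{-s})$ bound but no exact order. For rational spectra that are not regular, we do not know whether the exponent in Theorem~\ref{lower}b) is sharp.

\end{document}
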